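# Data Cleaning and Query Answering with Arbitrary Matching Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching dependencies clean a database by repeatedly replacing two values with the result of a matching function. Their theory assumes that this function is a semilattice operation. We allow any total binary function, and ask when the result of cleaning is unique. For interaction-free dependencies, every instance has at most one clean instance if and only if the function can be represented as coordinatewise averaging over the rationals extended with $\infty$. Every instance has exactly one if and only if the function is a semilattice operation. We then consider a single dependency that matches one attribute when another is equal. For averages, we characterize the instances that have a clean instance, by extending a known theorem on mixing numbers to vectors of any dimension. This yields a dichotomy for that dependency. With input values from a fixed finite set, certain answers to Boolean relational algebra queries are computable in polynomial time for every average. For every other matching function, the problem is coNP-hard for some query and some finite set.

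## 1 Introduction

A matching dependency (MD) [6] requires two attribute values to be made equal when certain other values in their tuples are similar. Bertossi, Kolahi and Lakshmanan [5] turned MDs into a cleaning procedure. In their chase, a *matching function* supplies the common value, and the stable instances that can be reached are called *clean*. They assume that matching functions are idempotent, commutative and associative, i.e., semilattice operations. They then prove that the chase terminates, and that the clean instance is unique if the MDs do not interact or the functions preserve similarity. A further sufficient condition for uniqueness is given in [2], under the same axioms.

The axioms exclude some obvious ways of reconciling two values, such as taking their mean. *In this paper we ask which matching functions give a unique clean instance when no axioms are assumed.*

**Example 1.** Suppose that tuples with the same name must agree on age, and that two ages are matched by taking their mean, rounded down.

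| | name | age in $D_0$ | age in $D_1$ | age in $D_2$ |
|---|---|---|---|---|
| $t_1$ | J. Doe | 30 | 31 | 30 |
| $t_2$ | J. Doe | 31 | 31 | 30 |
| $t_3$ | J. Doe | 32 | 31 | 30 |

Matching $t_1,t_3$ turns $D_0$ into $D_1$. Matching $t_1,t_2$, then $t_2,t_3$, and repeating these two steps turns it into $D_2$. Both instances are clean.

With the exact mean, the sum of the ages never changes, so $D_1$ is the only clean instance. However, a chase that starts with $t_1,t_2$ reaches the ages $30.5, 30.5, 32$, from which no stable instance can be reached. ■

Thus uniqueness does not require associativity. We show that conservation of sums is nevertheless the only possible reason for uniqueness, provided that sums may be infinite. Semilattices are the special case in which all summands are $0$ or $\infty$.

Our contributions are the following.

- We prove that interaction-free MDs always have at most one clean instance exactly when the matching function is an *average*, in a sense defined below. For unrestricted MDs over a single domain, similarity preservation is the only additional requirement.
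- We prove that existence and uniqueness together force the axioms of [5], already on instances with four tuples. On a finite domain, uniqueness on all instances forces them.
- We characterize the lists of rational vectors that can be made equal by pairwise averaging, and recognize them in polynomial time. Coviello Gonzalez and Chrobak [7] solved the one-dimensional case. Their criterion is not sufficient in higher dimensions.
- For a single MD with an equality condition, and input values from a fixed finite set, we obtain a dichotomy over all matching functions. Averages make every Boolean relational algebra query tractable. Every other function has a coNP-hard query for a suitable finite set.

Section 2 recalls the chase. Sections 3 and 4 deal with uniqueness and existence of clean instances, and Section 5 with query answering. Section 6 relates the results to other theories of merging, and Section 7 concludes. The proofs are in the appendix.

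## 2 Background

We use the framework of [5]. Tuples have identifiers, and a *cell* is a tuple identifier together with an attribute. Each domain has a reflexive and symmetric similarity relation $\approx$. An MD has the form

$$R_1[X_1]\approx R_2[X_2]\ \rightarrow\ R_1[A_1]\rightleftharpoons R_2[A_2].$$

When $t_1[X_1]\approx t_2[X_2]$ holds, we say that the cells $t_1[A_1]$ and $t_2[A_2]$ are *linked*. A chase step takes two linked cells with different values $a,b$, and writes $m(a,b)$ in both. An instance is *stable* if no step applies. It is *$(D_0,\Sigma)$-clean* if it is stable and is obtained from $D_0$ by finitely many steps with MDs from $\Sigma$. A set $\Sigma$ is *interaction-free* if no attribute occurs both on a left-hand side and on a right-hand side.

Here, a matching function is any total function $m:M\times M\to M$, and we write $ab$ for $m(a,b)$. The chase never evaluates $m(a,a)$, so throughout the paper we adopt the convention $aa=a$. We say that $\Sigma$ is *over $m$* if all its right-hand side attributes have domain $M$ and matching function $m$.

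The simplest MD of interest is

$$\varphi_0:\quad R[A]=R[A]\ \rightarrow\ R[B]\rightleftharpoons R[B],$$

where $A$ has an infinite domain with equality as similarity, and $B$ has domain $M$. The tuples with a given $A$-value form a *block*, which we identify with its list $(x_1,\dots,x_n)$ of $B$-values.

A *move* on a list chooses $i\ne j$ and replaces both $x_i$ and $x_j$ by $x_ix_j$. A move on equal entries does nothing. We call $c$ an *outcome* of the list if finitely many moves produce $(c,\dots,c)$. The clean instances under $\varphi_0$ are obtained by choosing one outcome for each block.

If $n$ is a power of two, an outcome always exists: equalize each half recursively, and then pair up the two halves.

Finally, $\mathbb D=\mathbb Z[1/2]$ denotes the ring of dyadic rationals, and $\mathbb Q_\infty=\mathbb Q\cup\{\infty\}$. A sum or mean with an infinite term is $\infty$.

## 3 Matching Functions and Unique Clean Instances

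**Definition 1.** A matching function $m$ on $M$ is an *average* if there are a set $I$ and an injection $h:M\to\mathbb Q_\infty^I$ such that, in every coordinate,

$$h(ab)=\frac{h(a)+h(b)}2\qquad\text{for all }a,b\in M.\quad ■$$

**Example 2.** The arithmetic mean on $\mathbb Q^d$ is an average. So is the arithmetic mean on $\mathbb R$, as one sees by choosing a basis over $\mathbb Q$. Taking logarithms or reciprocals gives the geometric and harmonic means of positive reals.

Every semilattice operation is also an average. Take $I=M$, and let $h_c(a)$ be $0$ if $a\preceq c$ and $\infty$ otherwise. This covers the set-union and interval functions of [5]. ■

**Theorem 1.** For every matching function $m$, the following are equivalent:

(a) Every instance has at most one clean instance under $\varphi_0$.

(b) Every instance has at most one clean instance under every interaction-free set of MDs over $m$.

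(c) $m$ is an average. ■

The theorem assumes no order, topology or arithmetic on $M$. The numerical coordinates are recovered from the behavior of the chase. The next example shows that (a) cannot be restricted to instances of bounded size.

**Example 3.** Let $p$ be an odd prime, and let $ab=(a+b)/2$ on $\mathbb Z/p\mathbb Z$. A list with fewer than $p$ entries has at most one outcome, which is determined by its sum. In contrast, every residue $c$ is an outcome of $(0,1,\dots,p-1)$: pair $c+i$ with $c-i$. ■

Requiring a clean instance to exist leaves only the functions considered in [5].

**Theorem 2.** For every matching function $m$, the following are equivalent:

(a) Every instance with at most four tuples has exactly one clean instance under $\varphi_0$.

(b) Every instance has exactly one clean instance under every interaction-free set of MDs over $m$.

(c) $m$ is commutative and associative.

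If $M$ is finite, these conditions hold if and only if $m$ is an average. ■

So the ambiguity in Example 1 is shared by every non-associative function on a finite domain.

We now allow MDs to interact. As in [5], $m$ is *similarity preserving* if $a\approx a'$ implies $a\approx a'a''$ for every $a''$.

**Proposition 1.** Fix $M$, $\approx$ and $m$, and consider schemas in which all attributes use them. Every instance has at most one clean instance under every set of MDs if and only if $m$ is a similarity preserving average. ■

## 4 Existence of Clean Instances

Under an average, the only possible outcome of a list is its mean. It remains to determine when the mean can be reached. The essential case is the midpoint operation on a vector space.

Shi et al. [14] showed that all lists of $n$ real numbers can be equalized by pairwise averaging only when $n$ is a power of two. Krapivsky and Plakhov [10] study lists in general position. For individual lists of numbers, the following is known.

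**Fact** [7, Theorem 1(a)]. Consider a list of $n\ge4$ integers with integer mean $\mu$. It has an outcome under the arithmetic mean if and only if the following holds for every odd $b>0$: if all entries are congruent modulo $b$, then $\mu$ is congruent to them. ■

In particular, a list of $n\ge4$ rationals has an outcome whenever its mean is an affine combination of its entries with coefficients in $\mathbb D$. Indeed, we can scale the list and its mean to integers, and reduce the combination modulo $b$. We use the Fact in this form.

The Fact cannot simply be applied to one coordinate after another, since the moves that equalize one coordinate may destroy the condition for the next. For vectors, one additional equation between the coefficients is needed.

**Theorem 3.** Let $x_1,\dots,x_n$, with $n\ge2$, belong to a vector space over $\mathbb Q$, and let $\mu$ be their mean. The list has an outcome under the midpoint operation if and only if there are $w_1,\dots,w_n\in\mathbb D$ such that

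$$\sum_k w_k=1,\qquad \sum_k w_kx_k=\mu,\qquad w_i=w_j\ \text{ for some } i\ne j. \tag{1}$$

For lists in $\mathbb Q^d$ written in binary, this is decidable in polynomial time, with both $n$ and $d$ part of the input. ■

The weights may be negative. The criterion also covers $n=3$, which is an exceptional case in [7].

**Example 4.** The vectors

$$(1,0,0),\quad(0,1,0),\quad(-3,-2,2),\quad(2,1,-3),\quad(0,0,1)$$

have mean $0$, and $w=(-2,-1,0,1,3)$ satisfies the first two equations of (1). Hence every linear projection of the list to $\mathbb Q$ has an outcome.

All rational solutions of those two equations have the form $\lambda w+\frac{1-\lambda}5(1,1,1,1,1)$. Two weights coincide only for $\lambda=0$, and then they are not dyadic. So the list itself has no outcome. ■

## 5 Clean Query Answering

In [5], certain answers are greatest lower bounds in a lattice of instances. For a Boolean query this amounts to truth in every clean instance, which makes sense for any matching function.

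Let $\mathcal Q$ be a Boolean relational algebra query, possibly involving relations other than $R$, and let $F\subseteq M$ be finite. The problem $\mathit{Cert}(\mathcal Q,F)$ takes an instance $D_0$ whose values of domain $M$ all lie in $F$. It asks whether $\mathcal Q$ holds in every $(D_0,\{\varphi_0\})$-clean instance, which is vacuously the case if there is none.

Fixing $F$ avoids any assumption on how $M$ is encoded or $m$ is computed. The chase may still produce infinitely many values outside $F$.

**Theorem 4.** Let $m$ be any matching function.

(a) If $m$ is an average, then $\mathit{Cert}(\mathcal Q,F)$ and the existence of a clean instance under $\varphi_0$ are decidable in polynomial time, for all $\mathcal Q$ and $F$. For coordinatewise averaging on $\mathbb Q_\infty^d$, this holds for unrestricted input values written in binary.

(b) If $m$ is not an average, then $\mathit{Cert}(\mathcal Q,F)$ is coNP-hard for some $\mathcal Q$ and $F$. ■

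Suppose that $\mathrm P\ne\mathrm{NP}$. Then, under $\varphi_0$, all these problems are tractable exactly when no instance has two clean instances. On a finite domain, by Theorem 2, they are all tractable exactly when the axioms of [5] hold.

The hardness result in [5] comes from interaction between MDs. The dichotomy of Bertossi and Gardezi [4] classifies certain sets of MDs, under a semantics without matching functions. In Theorem 4 the MD is fixed, and the function is being classified.

## 6 Connections with Other Merge Operations

The Swoosh framework [3] uses idempotency, commutativity, associativity and representativity as sufficient conditions for well-behaved entity resolution. For replicated objects, Li and Lee [11] prove the first three necessary for strong eventual consistency. Their definition requires any two merge expressions with the same set of inputs to agree, so each axiom is an instance of the hypothesis. That argument is not available for the chase, where neither $(ab)c$ nor $a(bc)$ has to be an outcome of $(a,b,c)$.

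The identity that the chase yields directly is the *medial law* $(ab)(cd)=(ac)(bd)$. Aczél [1] used it to characterize quasi-arithmetic means among continuous, strictly increasing, symmetric means. The algebraic theory of such operations is developed in [8, 13]. Lemmas 1 and 2 below are standard in that theory, and the separation argument that follows them adapts the decomposition of barycentric algebras into convex sets [13]. We include proofs, but claim no novelty for these tools. The point of Theorem 1 is that every obstruction to the representation produces an instance with two clean instances.

The proof of Theorem 3 takes from [7] the use of repeated entries, of moves between integers of equal parity, and of the sum of squares as a potential. The new ingredient is a procedure on five entries that preserves a weighted sum of vectors. It is steered by an auxiliary list of integers, and so is independent of the dimension.

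## 7 Conclusions

We have determined what the axioms on matching functions are needed for. Under interaction-free MDs, uniqueness of clean instances characterizes averages, and uniqueness with existence characterizes semilattices. Under $\varphi_0$, averages also mark the boundary of tractable query answering.

Our existence criterion allows any two entries of a block to be matched, so it does not cover non-transitive similarity relations. Moreover, we compute the clean instance without running the chase, and do not prove a polynomial bound on the length of a chase that reaches it. We leave both questions open.

## Appendix A. Proofs

**Proof of Theorem 1.** Clearly (b) implies (a).

Assume (c), and let $\Sigma$ be interaction-free. The graph of linked cells does not change during the chase. Each step preserves the sum of $h$ over each connected component, and a stable instance is constant on components. So the final value on a component is the element whose image under $h$ is the initial mean. This proves (b).

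Now assume (a), i.e., no list has two outcomes. The list $(a,b)$ has outcomes $ab$ and $ba$. The list $(a,b,c,d)$ has outcomes $(ab)(cd)$ and $(ac)(bd)$. Hence $m$ is commutative and medial. We use two lemmas that depend only on these properties and on idempotency.

A *distribution* is a finitely supported probability distribution on $M$ with dyadic weights, and $\delta_a$ is the point mass at $a$. Given a distribution $p$, take a list of length $2^k$ with frequencies $p$, and multiply its entries along a complete binary tree. Call the result $[p]$.

**Lemma 1.** The value $[p]$ is well defined, and $[(p+q)/2]=[p][q]$. Moreover, if $[q]=[q']$, $\varepsilon=2^{-j}$ and $p\ge\varepsilon q$ pointwise, then

$$[p-\varepsilon q+\varepsilon q']=[p]. \tag{2}$$

We show by induction on $k$ that the order of the leaves is irrelevant. For $k=1$ this is commutativity. For $k\ge2$, write the product as $(T_1T_2)(T_3T_4)=(T_1T_3)(T_2T_4)$. By induction, it is invariant under permutations of the leaves of $T_1,T_2$, of those of $T_3,T_4$, and of those of $T_1,T_3$. These generate all permutations.

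Doubling the list has no effect, by idempotency. So $[p]$ is well defined, and the product formula follows. For (2), take a large tree for $p$ in which the part $\varepsilon q$ fills a subtree at depth $j$. Replace that subtree by one for $q'$.

Write $a\trianglelefteq b$ if $b=[p]$ for some $p$ with $p(a)>0$, and let $W_b=\{a: a\trianglelefteq b\}$.

**Lemma 2.** (i) The relation $\trianglelefteq$ is a preorder. (ii) Every finite subset of $W_b$ lies in the support of a single $p$ with $[p]=b$. (iii) $xy\in W_b$ if and only if $x,y\in W_b$.

Reflexivity is witnessed by point masses. If $q$ witnesses $a\trianglelefteq b$ and $p$ witnesses $b\trianglelefteq c$, use (2) to replace a small multiple of $\delta_b$ in $p$ by the same multiple of $q$. This proves (i). For (ii), average the witnesses two at a time. For (iii), use (ii) and (2) to exchange small multiples of $\delta_{xy}$ and $(\delta_x+\delta_y)/2$.

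Call $h:M\to\mathbb Q_\infty$ a *coordinate* if $h(xy)=(h(x)+h(y))/2$ for all $x,y$. It suffices to show that the coordinates separate the elements of $M$. Suppose that $a$ and $b$ agree in every coordinate. We will construct a list with both as outcomes, so that $a=b$.

By Lemma 2(iii), any function $W_a\to\mathbb Q$ that satisfies the midpoint equation becomes a coordinate when extended by $\infty$. Applying this to the zero function gives $b\in W_a$. By symmetry and transitivity, $W_a=W_b=:W$.

In the rational vector space with basis $\{\delta_x:x\in W\}$, put

$$r_{x,y}=\delta_{xy}-\tfrac12(\delta_x+\delta_y).$$

Every linear functional that vanishes on all $r_{x,y}$ gives a coordinate, and therefore vanishes on $\delta_b-\delta_a$. So this vector lies in their span. Clearing denominators and allowing repetitions, we get

$$k(\delta_b-\delta_a)=\sum_{i=1}^N\pm\, r_{x_i,y_i} \tag{3}$$

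for some integer $k\ge1$ and elements $x_i,y_i\in W$.

For dyadic $t\in[0,1]$, let $p_t=(1-t)\delta_a+t\delta_b$ and $f(t)=[p_t]$. Then $f((s+t)/2)=f(s)f(t)$.

Choose $p$ with $[p]=a$ whose support contains all $x_i$, $y_i$ and $x_iy_i$. The distribution $(p+\delta_a)/2$ has value $a$. For all sufficiently small $\varepsilon=2^{-j}$, rule (2) lets us add to it, one at a time, the terms on the right of (3) multiplied by $\varepsilon$. With $\eta=k\varepsilon\le1/2$, this gives

$$\left[\tfrac12p+(\tfrac12-\eta)\delta_a+\eta\delta_b\right]=a.$$

Replacing $p/2$ by $\delta_a/2$, we obtain $f(\eta)=a$. Symmetrically, $f(1-\eta)=b$ for all sufficiently small $\varepsilon=2^{-j}$.

It follows that $f(t)=f(t+\eta/2)$ whenever both arguments lie in $[0,1]$. Indeed, if $t\le1/2$, replace $\delta_a/2$ by $p_\eta/2$ in $p_t$. Otherwise, replace $\delta_b/2$ by $p_{1-\eta}/2$ in $p_{t+\eta/2}$. Since $j$ can be arbitrarily large, $f(s)=f(t)$ whenever $s-t\in k\mathbb D$.

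Let $\ell$ be the odd part of $k$. Then $\mathbb D/k\mathbb D=\mathbb Z/\ell\mathbb Z$, and every residue has a dyadic representative in $[0,1]$. Hence $f$ induces a map $g:\mathbb Z/\ell\mathbb Z\to M$ with

$$g(0)=a,\qquad g(1)=b,\qquad g\!\left(\tfrac{s+t}2\right)=g(s)g(t).$$

Consider the list $(g(0),\dots,g(\ell-1))$. For any residue $c$, the moves on the disjoint pairs of positions $\{c+i,c-i\}$ produce the outcome $g(c)$. In particular, both $a$ and $b$ are outcomes. ■

**Proof of Theorem 2.** Assume (c). Every chase step strictly increases some cell, and decreases none, within the finite semilattice generated by the input values. So the chase terminates, as shown in [5]. Uniqueness follows from Theorem 1 and Example 2. Thus (c) implies (b), which implies (a).

Assume (a). As above, lists of lengths two and four show that $m$ is commutative and medial, so Lemma 1 applies. Fix $a,b$, and define $p_t$ and $f$ as before.

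Take a sequence of moves that equalizes $(a,a,b)$, and perform the same moves on $(0,0,1)$ with the arithmetic mean. At every stage, the first list is the image of the second under $f$. The second list always consists of two equal numbers and a third at distance $2^{-k}$ from them, for some $k\ge0$. At the end, therefore,

$$f(s)=f(s+2^{-k})\quad\text{for some } s \text{ and } k.$$

For dyadic $r\in[1/4,3/4]$ we have $p_r\ge p_s/4$, so (2) gives $f(r)=f(r+2^{-k-2})$. Iterating, $f(1/4)=f(1/2)$. We have shown that, for all $a,b$,

$$\left[\tfrac34\delta_a+\tfrac14\delta_b\right]=\left[\tfrac12\delta_a+\tfrac12\delta_b\right].$$

Apply this to the pairs $(a,c)$ and $(c,a)$, using (2) with $\varepsilon=1/2$:

$$(ab)c=\left[\tfrac14\delta_a+\tfrac14\delta_b+\tfrac12\delta_c\right]=\left[\tfrac38\delta_a+\tfrac14\delta_b+\tfrac38\delta_c\right]=\left[\tfrac12\delta_a+\tfrac14\delta_b+\tfrac14\delta_c\right]=a(bc).$$

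This proves (c).

Finally, let $m$ be an average on a finite set. A coordinate with two finite values would have infinitely many, by repeated midpoints. So each coordinate has at most one finite value, and on its image the midpoint equals the maximum. This gives (c). The converse is in Example 2. ■

**Proof of Proposition 1.** Let $m$ be a similarity preserving average. If $a\trianglelefteq b$, then $b$ is obtained from $a$ by successive multiplications, along a path from a leaf to the root of a tree. Hence $a\approx a'$, $a\trianglelefteq b$ and $a'\trianglelefteq b'$ together imply $b\approx b'$.

Let $D,D'$ be $(D_0,\Sigma)$-clean. Following the uniqueness proof in [5], we claim that, throughout the chase leading to $D$, the value of each cell is $\trianglelefteq$ its value in $D'$. This holds in $D_0$, since steps only increase values in the preorder. If it holds at some stage, then cells linked at that stage are linked in $D'$, and so have a common value there. By Lemma 2(iii), the next step preserves the claim.

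By the claim and symmetry, $D$ and $D'$ have the same graph of linked cells, and both chases use only edges of this graph. Conservation of sums on its components gives $D=D'$.

Conversely, assume uniqueness. The MD $R[A]\approx R[A]\to R[B]\rightleftharpoons R[B]$, on instances with a constant $A$-value, shows that no list has two outcomes. So $m$ is an average.

Suppose that $a\approx a'$ but $a\not\approx a'a''$. Then $a'\ne a''$. Take relations $R(A,B)$, $S(A',B',C')$ and $T(A'',C'')$, the tuples $R(a,a')$, $S(a',a'',a)$ and $T(a'',a)$, and the MDs

$$R[A]\approx S[A']\to R[B]\rightleftharpoons S[B'],\qquad S[C']\approx T[C'']\to S[A']\rightleftharpoons T[A''].$$

Enforcing only the second gives a stable instance in which the values of $B$ and $B'$ differ. Enforcing the first and then the second gives one in which they agree. This contradicts uniqueness. ■

**Proof of Theorem 3.** Suppose that the list has an outcome, which must be $\mu$. We may assume that at least one move is made, the first being on positions $i,j$. All later entries are dyadic affine combinations of $(x_i+x_j)/2$ and the other $x_k$. This gives (1).

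To test (1), try every pair $i,j$. After clearing denominators, we have an integer linear system to be solved over $\mathbb D$. Its Smith normal form and transformation matrices are computable in polynomial time [9]. They reduce the system to independent equations $sy=b$, and such an equation is solvable exactly when $s=b=0$, or $s\ne0$ and $b/s\in\mathbb D$.

It remains to prove sufficiency. Let $V$ be the vector space, and translate so that $\mu=0$. For $n=2,4$, every list has an outcome. For $n=3$, the move on $i,j$ gives $(z,z,y)$ with $2z+y=0$ and $(1-t)z+ty=0$ for some $t\in\mathbb D$. Since $t\neq1/3$, we get $z=y=0$. From now on, $n\ge5$.

We regard $w_k$ as a weight attached to the $k$th entry. Two operations are called *safe*:

- redistributing weight, in dyadic amounts, among equal entries;
- making a move on two entries of equal weight.

Both preserve $\sum w_k$ and $\sum w_kx_k$.

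A *frame* $(y_0;y_1,y_2,y_3)$ consists of five entries: a pair equal to $y_0$, and three *singles*, which need not be distinct. Its weights are written $(w_0;w_1,w_2,w_3)$, where $w_0$ is the total weight of the pair. To *shift at $i$*, give one copy of $y_0$ the weight $w_i$, and make a move on that copy and $y_i$. This is safe, and produces a new frame according to

$$(y_0,y_i)\leftarrow\left(\tfrac{y_0+y_i}2,\ y_0\right),\qquad (w_0,w_i)\leftarrow(2w_i,\ w_0-w_i).$$

An integer frame $u=(u_0;u_1,u_2,u_3)$, with differences $v_i=u_i-u_0$, is *good* if:

- (G1) $2u_0+u_1+u_2+u_3=0$;
- (G2) $\gcd(v_1,v_2,v_3)=1$;
- (G3) some $v_i$ is even and nonzero.

**Lemma 3.** Every good frame can be shifted to $(0;1,-1,0)$, up to the order of the singles.

Call the shift at $i$ *available* if $v_i$ is even and nonzero. An available shift keeps the entries integral, preserves (G1), and preserves the parity of each single. It strictly decreases $2u_0^2+u_1^2+u_2^2+u_3^2$.

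Applied to a good frame, it also preserves (G2). Indeed, both parities occur among the singles, so the gcd stays odd. The new differences are $-v_i/2$ and $v_j-v_i/2$ for $j\ne i$, which have the same odd common divisors as the old ones.

Perform available shifts that lead to good frames for as long as possible, and let $u$ be the last good frame. Take any available $i$, and put $e=(u_0+u_i)/2$. After the shift at $i$, condition (G3) fails, so every single with the parity of $e$ equals $e$. The new single $u_0$ differs from $e$, so $e$ and $u_0$ have opposite parities.

Consequently, all singles of $u$ with parity opposite to $u_0$ equal $e$. There is at least one such single, so $e$ does not depend on the choice of $i$. With $\sigma=u_0-e$, all entries of $u$ therefore lie in $\{e-\sigma,e,e+\sigma\}$, and (G2) gives $\sigma=\pm1$.

The singles are $e$, $e-\sigma$ and $e+\theta$, for some $\theta\in\{-1,0,1\}$. Now (G1) reads $5e+\sigma+\theta=0$, so $e=0$ and $\theta=-\sigma$. Up to order, $u=(\sigma;-\sigma,-\sigma,0)$. One more shift proves the lemma.

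**Lemma 4.** Let $y$ be a frame in $V$ with weights $w$, and let $u$ be a good frame with $\sum_{i=0}^3w_iu_i=0$. There is a sequence of safe operations that takes $y$ to the form $(p,p,q,q,r)$, and whose moves take $u$ to the zero list.

Apply the shifts of Lemma 3 to both $y$ and $u$, with the same weights. The equation $\sum w_iu_i=0$ is preserved. At the end, it says that the two singles at which $u$ is $1$ and $-1$ have equal weights. The move on these two is safe. It creates a second equal pair in $y$ and makes $u$ zero.

**Lemma 5.** Every frame in $V$ with dyadic weights can be taken to the form $(p,p,q,q,r)$ by safe operations.

If two singles have equal weights, make a move on them. Otherwise, let $\omega=w_0+w_1+w_2+w_3$ and

$$H=\Big\{v\in\mathbb Q^3:\ \sum_{i=1}^3\big(w_i-\tfrac\omega5\big)v_i=0\Big\}.$$

At least two of the coefficients are nonzero, so $H$ is a plane different from $\{v_1=0\}$. Let $f,g$ be a basis of the lattice $H\cap\mathbb Z^3$. For coprime integers $\alpha,\beta$, the entries of $v=\alpha f+\beta g$ have gcd $1$.

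We can choose $(\alpha,\beta)$ nonzero modulo $2$ so that $v_1$ is even, and nonzero modulo $5$ so that $5$ divides $v_1+v_2+v_3$. The resulting class modulo $10$ contains infinitely many coprime pairs. To see this, fix $\alpha>0$, and require also that $\beta\equiv1$ modulo every prime divisor of $\alpha$ other than $2$ and $5$.

At most two coprime pairs give $v_1=0$. Take any other pair in the class that is coprime, and set

$$u_0=-\tfrac15(v_1+v_2+v_3),\qquad u_i=u_0+v_i.$$

Then $u$ is good, and $\sum_{i=0}^3w_iu_i=\sum_{i=1}^3(w_i-\omega/5)v_i=0$. Lemma 4 now proves Lemma 5.

We equalize the given list in three steps.

*Step 1: concentrating the weight on five entries.* Make the safe move on the positions $i,j$ given by (1), and declare all entries active. We maintain that the active entries include an equal pair, and that inactive entries have weight zero.

While more than five entries are active, apply Lemma 5 to the pair and three other active entries. Let $a$ and $b$ be the total weights of the two resulting pairs. Distribute them as $(0,a)$ and $(a,b-a)$. Make a move on one entry of weight $a$ from each pair, which creates an equal pair, and deactivate the entry that was given weight $0$.

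When five active entries remain, apply Lemma 5 once more. They become $(p,p,q,q,r)$, with

$$ap+bq+cr=0,\qquad a+b+c=1,\qquad a,b,c\in\mathbb D.$$

*Step 2: making these five entries collinear.* Choose integers $\alpha,\beta,\gamma$ with gcd $1$ such that

$$2\alpha+2\beta+\gamma=0,\qquad a\alpha+b\beta+c\gamma=0.$$

They are not all congruent modulo any odd prime, since the second equation would then make them all divisible by it. As $\gamma$ is even, $\alpha$ or $\beta$ is odd. Exchanging the two pairs if necessary, assume that $\beta$ is odd.

The frame $u=(\alpha;\beta,\beta,\gamma)$ is good. Indeed, $\beta-\alpha$ and $\gamma-\alpha$ have opposite parities and no common odd prime divisor. Neither is zero: since $5\alpha+2(\beta-\alpha)+(\gamma-\alpha)=0$, both would otherwise be divisible by $5$.

Apply Lemma 4 to $u$ and the frame $(p;q,q,r)$ with weights $(a;b,0,c)$. Since the moves take $u$ to zero, each resulting entry has the form $\lambda_1p+\lambda_2q+\lambda_3r$, where

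$$\lambda_1+\lambda_2+\lambda_3=1,\qquad\lambda_1\alpha+\lambda_2\beta+\lambda_3\gamma=0.$$

These equations define a line through $(a,b,c)$. As $ap+bq+cr=0$, the five entries lie in a linear subspace $L$ of dimension at most one. They include two equal pairs, so we can put all the weight on three of them. Set these three aside. The vector $0$ is a dyadic affine combination of them.

*Step 3: moving all entries into $L$.* The images in $V/L$ of the $n-5$ inactive entries sum to zero. If $n\le6$, these entries already lie in $L$.

Otherwise, choose $s$ with $2^s\le n-5<2^{s+1}$. Equalize the first $2^s$ inactive entries, and then the last $2^s$. They now take at most two values. Since their images sum to zero, the images span a subspace of $V/L$ of dimension at most one.

Add the two active entries that were not set aside. We obtain $n-3\ge4$ entries whose images are collinear and have mean $0$, and $0$ is one of these images. By the Fact, some sequence of moves takes all the images to $0$. Perform the same moves in $V$.

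All $n$ entries now lie in $L$. Their mean $0$ is still a dyadic affine combination of the three entries set aside. A final application of the Fact equalizes the list. ■

**Proof of Theorem 4.** (a) First consider a block with values in $\mathbb Q_\infty^d$. Let $J$ be the set of coordinates that are finite in all its entries. If the block has an outcome, so does its projection to $\mathbb Q^J$.

Conversely, suppose that the projection has been equalized. Make the moves $(1,2),(1,3),\dots,(1,n)$ twice. They leave the coordinates in $J$ unchanged. The first pass makes all other coordinates infinite in entry $1$, and the second pass makes them infinite in every entry.

Thus Theorem 3 decides in polynomial time whether each block has an outcome, blocks of size one being trivial. If some block has none, there is no clean instance. Otherwise, replace the values in each block by their mean, and evaluate $\mathcal Q$.

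Now let $m$ be any average, and add to $F$ the constants of $\mathcal Q$ that belong to $M$. We show that finitely many coordinates separate the elements generated by $F$. This reduces the problem to the previous case.

Group the coordinates by the set $Z\subseteq F$ on which they are finite. From each nonempty group, keep a finite nonempty subset whose restrictions to $Z$ span the restrictions of the whole group.

Every generated element is $[p]$ for a distribution $p$ on $F$. If the support of $p$ is not contained in $Z$, all coordinates of the group are infinite on $[p]$. Otherwise, each such coordinate $h$ has the finite value $\sum_{a\in Z}p(a)h(a)$. By linearity, two generated elements that agree on the retained coordinates agree on all coordinates, and are therefore equal.

(b) By Theorem 1, some list $x$ has two outcomes $c\ne c'$. Let $F$ be its set of entries. We reduce from the complement of 2-colorability of hypergraphs with edges of size at most three, which is coNP-complete [12].

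For each vertex $v$, create a block with $A$-value $v$ and $B$-values $x$. Store the edges in a ternary relation $E$, repeating a vertex if necessary. Let $\mathcal Q$ be the query

$$\exists\bar v\,\bar b\ \Big(E(v_1,v_2,v_3)\wedge\bigwedge_{i=1}^3R(v_i,b_i)\wedge\Big(\bigwedge_{i=1}^3b_i=c\ \vee\ \bigwedge_{i=1}^3b_i\ne c\Big)\Big),$$

which is expressible in relational algebra.

A clean instance colors each vertex according to whether its block has outcome $c$. Every 2-coloring arises in this way, because $c$ or $c'$ can be chosen independently in each block. The query holds exactly when some edge is monochromatic. Hence it holds in every clean instance if and only if the hypergraph is not 2-colorable. ■
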